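# Perpetual Cycling of LLM Rankings under Uncorrected Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) often sample their highest-ranked models most frequently. If the Bradley–Terry model is misspecified, a fit that ignores the sampling probabilities is biased. We ask whether this fit has a limit at all when it also decides which models count as highly ranked. For every rank-based policy that favors higher positions, however slightly, we find an open set of stationary preferences under which the leaderboard almost surely cycles forever, with score gaps that do not shrink. For three models under greedy sampling we give an exact criterion, which depends on whether the winning margins decrease or increase around a preference cycle. An uncorrected prediction-powered fit can cycle even when humans follow Bradley–Terry exactly and the LLM judge has exactly the right leaderboard. Under strongly transitive preferences, the policies that never converge to a wrong order are precisely those of product form.

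## 1 Introduction

Evaluation platforms have good reasons to show their leading models more often: users prefer them, and their order matters most. Sargent, Sun, Zhang and Liu (2026) develop PP-Rank for inference under such policies. It weights comparisons by inverse sampling probabilities, because an unweighted fit of a misspecified model can settle on the wrong ranking. In their experiments, unweighted intervals undercover under GREEDY and ARENA2025, two policies that sample according to leaderboard position.

This suggests that the uncorrected leaderboard still estimates something, namely scores under a top-heavy weighting of pairs. A platform might be content with that target. But a platform that makes no correction also takes its sampling weights from the uncorrected fit. The scores then determine the weights, and the weights determine the scores. *Does this leaderboard converge?*

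There are reasons to expect that it does. Preferences are stationary, no data are discarded, the log-likelihood is concave, and every pair has a minimum sampling probability. We show that these properties do not suffice, and that no exploration rate short of one guarantees convergence. Our contributions are as follows.

1. **Cycling.** Every top-heavy policy cycles almost surely on an open set of preferences (Theorem 1). For three models under greedy sampling, we determine this set up to measure zero (Corollary 1). For GREEDY and ARENA2025, nonconvergence occurs arbitrarily near any Bradley–Terry model with three scores tied at the sampling cutoff (Theorem 3).

2. **LLM judges.** Human feedback and judge feedback can each give a consistent leaderboard while their uncorrected prediction-powered combination cycles (Corollary 2).

3. **Sampling requirements.** We characterize the policies that cannot converge to a wrong order when preferences are strongly transitive. Every other policy can permanently separate two identical models (Theorem 4).

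## 2 Related Work

### 2.1 Ranking under Misspecification

Hamilton, Kalenkova and Roughan (2024) prove that the long-run Elo rating is unique for a fixed comparison schedule and varies with the schedule. They also discuss an earlier observation that rating-dependent pairings may prevent convergence, but their theorems keep the schedule fixed. Tang, Wang and Jin (2025) show that uniform sampling ranks by average win rate, whereas other schedules can misorder strongly transitive preferences. Here the schedule is generated by the fit itself.

### 2.2 Learning from Adaptively Collected Data

Misspecified learners can fail to converge (Nyarko, 1991), as can misspecified bandit policies (Guo and Xu, 2026). Esponda, Pouzo and Yamamoto (2021), building on Benaïm, Hofbauer and Sorin (2005), describe action frequencies by a differential inclusion and give examples in which they do not converge. Our Lemma S1 is a version of their reduction, and our equilibria are Berk–Nash equilibria in the sense used there.

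For LLMs, the closest result is that of Chen, He, Jordan and Yao (2026). They study deterministic iterations of preference optimization. These oscillate on rock–paper–scissors when updates are aggressive and converge when the on-policy share is small. They also show that fixed product sampling preserves strongly transitive orders. We treat the random, cumulative maximum likelihood fit, and obtain cycling with probability one under arbitrarily weak feedback.

The cycles resemble those of fictitious play (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995), from which we borrow the Lyapunov function in Theorem 3. Classifying a random walk by its expansion over one circuit follows Fayolle, Malyshev and Menshikov (1995). The new ingredient is that, for leaderboards, the direction of this expansion has a closed form that is the same for all top-heavy policies.

## 3 Problem Setting

There are $K\ge3$ models, with pair set $\mathcal A=\{(i,j):i<j\}$. Model $i$ beats model $j$ with probability $p_{ij}=1-p_{ji}\in(0,1)$, averaged over prompts, and $p_{ii}=1/2$. For $a=(i,j)$, let $c_a\in\mathbb R^K$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Let $\sigma$ be the logistic function. Score vectors sum to zero, and the target $\beta^\star$ solves $\sum_a\{p_a-\sigma(c_a^\top\beta)\}c_a=0$.

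A *rank-based policy* is a symmetric array $w_{rs}>0$ indexed by distinct positions, with $\sum_{r<s}w_{rs}=1$. Round $t+1$ has three steps.

1. The platform sorts its scores $\hat\beta_t$ into a ranking $\tau=\tau_t$, breaking ties by a fixed rule. Model $i$ has position $\tau(i)$.
2. It draws $A_{t+1}=(i,j)$ with probability $w^\tau_{ij}:=w_{\tau(i)\tau(j)}$.
3. An independent prompt $X_{t+1}$ arrives, and a vote $Y_{t+1}\in\{0,1\}$ with mean $p_{ij}$ is recorded.

The *uncorrected fit* $\hat\beta_t$ is the ordinary maximum likelihood estimator, which solves
$$\sum_{\ell\le t}\{Y_\ell-\sigma(c_{A_\ell}^\top\beta)\}c_{A_\ell}=0.\tag{1}$$
We set $\hat\beta_t=0$ when there is no unique solution. Almost surely this happens only finitely often.

## 4 Long-Run Behavior of the Uncorrected Fit

### 4.1 Assumptions

**Assumption 1 (Top-heavy policy).** For $r<s$, the weight $w_{rs}$ is nonincreasing in each index, and $w$ is not constant.

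This covers GREEDY and ARENA2025 at every exploration rate $\epsilon\in(0,1)$. Since $w_{12}>w_{K-1,K}$, we can fix a position $r$ with
$$\omega_1:=w_{r,r+1}\ \ge\ \omega_2:=w_{r,r+2}\ \ge\ \omega_3:=w_{r+1,r+2},\qquad \omega_1>\omega_3 .$$
Models $1,2,3$, called the *triple*, will compete for these three positions. Their indices are taken modulo 3, and *edge* $e$ is the pair $(e,e+1)$. Define
$$\mu_e=p_{e,e+1}-\tfrac12,\qquad \mu=\sum_e\mu_e,\qquad m_e=\frac{\mu_e}{\mu},\qquad \Delta=(m_1-m_2)(m_2-m_3)(m_1-m_3).$$

**Assumption 2 (Balanced cycle).** The margins $\mu_e$ are positive, and for every ordering $(e,e',e'')$ of the edges,
$$\text{(a)}\quad \omega_1m_e(1-m_e)>\omega_2m_{e'}^2+\omega_3m_{e''}^2,\qquad\qquad \text{(b)}\quad m_e<\frac{\omega_3^{-1}}{\omega_1^{-1}+\omega_2^{-1}+\omega_3^{-1}}.$$

Both inequalities hold at $m=(1/3,1/3,1/3)$, and hence nearby. They involve only ratios of margins, so the cycle may be arbitrarily weak.

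**Assumption 3 (Separated tiers).** The models form ordered tiers: $r-1$ single models, then the triple, then the remaining single models. Each model loses to each model of a lower tier with probability less than $\xi$.

For $K=3$ this assumption is vacuous.

### 4.2 Cycling Theory

**Theorem 1 (Perpetual cycling).** *Suppose Assumptions 1 and 2 hold with $\Delta>0$. Suppose Assumption 3 holds with $\xi$ small enough, depending on $w$ and the margins. Then almost surely there are $\delta>0$ and $\gamma<\infty$ such that, for all large $T$ and each $i\in\{1,2,3\}$,*
$$\hat\beta_{i,t}\le\min_{j\in\{1,2,3\}\setminus\{i\}}\hat\beta_{j,t}-\delta\qquad\text{for some }t\in[T,\gamma T].$$
*The scores do not converge in probability, even to a random limit. For every top-heavy policy, these conclusions hold on a nonempty open set of preference matrices.*

Consider any confidence intervals that contain the fitted score differences and whose widths tend to zero. For each two members of the triple, they certify both opposite orders infinitely often.

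The main difficulty is that the oscillations might die out in a three-way tie. The policy is discontinuous there, so linear stability analysis does not apply. We instead compute the factor by which the gaps grow during one passage through the six orders. It exceeds one exactly when $\Delta>0$, that is, when the margins decrease along the cycle starting from the largest. A martingale argument then shows that the random process escapes the tie. Appendices S2 and S3 give the proof.

With the opposite sign, the tie attracts.

**Theorem 2 (Collapse to a false tie).** *Let $K=3$, and suppose Assumptions 1 and 2 hold with $\Delta<0$. Then $\beta^\star\ne0$, but with positive probability $\|\hat\beta_t\|=O(\log t/t)$.*

**Corollary 1 (Exact criterion for greedy sampling).** *Let $K=3$. Draw a uniform pair with probability $\epsilon\in(0,1)$, and otherwise compare the top two models. Label the models so that $\mu>0$. For Lebesgue-almost every $p$, the probability that $\hat\beta_t$ converges is zero if and only if*
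$$\max_e m_e<\frac{3-2\epsilon}{6-3\epsilon}\qquad\text{and}\qquad\Delta>0 .$$

For the ten-model policies of Sargent et al., separated tiers are unnecessary. Call a policy *two-level with cutoff $k$* if a pair containing $j$ of the top $k$ models has probability $\pi_j$.

**Theorem 3 (Nonconvergence near Bradley–Terry).** *Take a two-level policy with $3\le k\le K-2$, $\pi_2>\pi_1$ and $\pi_2\pi_0\ne\pi_1^2$. Let $\beta^0$ be any score vector with three equal entries, $k-2$ larger entries, and all other entries smaller. Every neighborhood of the matrix $\sigma(\beta_i^0-\beta_j^0)$ contains a nonempty open set of preferences under which $\hat\beta_t$ almost surely does not converge.*

GREEDY has $k=5$ and $\pi_2>\pi_1=\pi_0$. ARENA2025 has $k=3$ and $(\pi_2,\pi_1,\pi_0)\propto(9+x,3+x,1+x)$, where $x>0$ comes from exploration. Both satisfy the hypotheses. In particular, all win probabilities can be as close to $1/2$ as desired.

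### 4.3 Prediction-Powered Fits

Now let a judge supply predictions $f_a(X)\in[0,1]$ with means $\bar f_a$. Each round brings a fixed number of fresh unlabeled prompts, on which the predictions average $\tilde f_{\ell,a}$. Fix a weight $\lambda\in(0,1)$. Replacing the propensities in PP-Rank by $1/|\mathcal A|$ gives an equation of PPI++ type (Angelopoulos, Duchi and Zrnic, 2023):
$$\sum_{\ell\le t}\Big[\frac{\lambda}{|\mathcal A|}\sum_a\{\tilde f_{\ell,a}-\sigma(c_a^\top\beta)\}c_a+\{Y_\ell-\lambda f_{A_\ell}(X_\ell)-(1-\lambda)\sigma(c_{A_\ell}^\top\beta)\}c_{A_\ell}\Big]=0.\tag{2}$$

**Corollary 2 (Cycling caused by the judge).** *For every top-heavy policy and every $\lambda\in(0,1)$, there are $p$ and $\bar f$ with the following properties.*

1. *The matrix $p$ is exactly Bradley–Terry with distinct scores, so the fit (1) converges almost surely to $\beta^\star$.*
2. *The judge-only fit on the unlabeled prompts also converges almost surely to $\beta^\star$.*
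3. *If the solution of (2) drives the policy, it cycles as in Theorem 1. This holds for every joint law with these means under which the conditional win probabilities given $X$ are bounded away from 0 and 1.*

## 5 Sampling Requirements under Transitive Preferences

Call $p$ *strongly transitive* if, after relabeling, $p_{ij}>1/2$ and $p_{ik}\ge p_{jk}$ for all $i<j$ and all $k$. The target order is then $1,\dots,K$. A policy has *product form* if $w_{rs}=v_rv_s$ for some positive vector $v$.

**Theorem 4 (Policies without wrong limits).** *Let $w$ be any rank-based policy, driven by the fit (1).*

1. *Suppose $w$ has product form and $p$ is strongly transitive. Then $\hat\beta_t$ converges with positive probability. Almost surely, any limit has distinct entries in the correct order.*
2. *Suppose $w$ does not have product form. Then there are strongly transitive matrices, arbitrarily close to Bradley–Terry, for which two models converge to either strict order with positive probability. The same can happen to two models with identical win probabilities.*

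ARENA2025 has product form before uniform exploration is mixed in, and loses it afterward. Adding exploration to the individual weights $v_r$ would preserve it.

## 6 A Three-Model Example

Let $p_{12}=0.57$, $p_{23}=0.55$ and $p_{31}=0.54$. The target order is $1,3,2$, with no ties. Under greedy sampling, Theorem 1 applies for every $\epsilon<6/11$.

At $\epsilon=1/2$, the linearized dynamics near the three-way tie multiply the score range by $692/785$, $290/182$ and $371/404$ while models $3$, $2$ and $1$ are last in turn. The product is about $1.29$. If we exchange the values $0.55$ and $0.54$, then $\Delta$ changes sign, and the scores collapse to a tie with positive probability.

The cycles can be large and slow. With equal margins and $\epsilon<1/2$, the noiseless dynamics of Lemma S1 have an explicit solution. Let $\gamma>1$ solve $\gamma+\gamma^{-1}+2=\omega_1/\omega_2$. One spell in last place carries the edge counts
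$$\Big(\gamma,\ \frac{2\gamma}{1+\gamma},\ 1\Big)\quad\text{to}\quad\gamma\Big(\frac{2\gamma}{1+\gamma},\ 1,\ \gamma\Big),$$
along the direction $(\omega_2,\omega_2,\omega_1)$. At $\epsilon=0.1$, a spell lasts while the sample grows by a factor $\gamma\approx26$. At each switch, the leader's fitted winning margin is $(\gamma-1)/(\gamma+1)\approx93\%$ of the head-to-head margin, although the target scores are equal. Over a finite horizon, such a path could easily be mistaken for convergence.

## 7 Discussion

An uncorrected adaptive leaderboard need not estimate any parameter. Inverse propensity weighting removes the problem: the weights are bounded, so the martingale strong law makes the weighted human-only fit consistent under all the policies considered here. Our results thus give a further reason for the correction used by Sargent et al.

We do not prove almost sure convergence in Theorem 4(1), or decide whether the fit (1) can cycle under strongly transitive preferences. Data-driven prediction weights, and policies that use score values in addition to positions, also remain to be studied.

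## Appendix

### S1 Preliminaries

For a positive vector $n=(n_a)$, let $\beta(n,b)$ solve $\sum_an_a\sigma(c_a^\top\beta)c_a=b$. The solution is unique by strict concavity of the log-likelihood. It exists at $b(n):=\sum_an_ap_ac_a$ because $0<p_a<1$. It is smooth near such points and unchanged by rescaling $(n,b)$.

Write $\beta(n)=\beta(n,b(n))$ and $H=\sum_an_a\sigma'(c_a^\top\beta)c_ac_a^\top$. The derivative of $\beta(n,b)$ in $b$ is the pseudoinverse $H^+$, and
$$D\beta(n)[w]=H^+\sum_aw_a\{p_a-\sigma(c_a^\top\beta(n))\}c_a.\tag{S1}$$
If $n_{ij}\propto v_iv_j$, subtracting two normalized score equations gives the familiar weighted win-rate identity
$$\sum_kv_k(p_{ik}-p_{jk})=(\beta_i-\beta_j)\sum_kv_k\int_0^1\sigma'\{x\beta_i+(1-x)\beta_j-\beta_k\}\,dx.\tag{S2}$$

Let $N_t$ be the vector of pair counts, $B_t=\sum_{\ell\le t}Y_\ell c_{A_\ell}$ and $M_t=(N_t,B_t)$. Then $\hat\beta_t=\beta(M_t)$ and $\|N_t\|_1=t$. The increments of $M_t$ are bounded, and given the history $\mathcal F_t$,
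$$\mathbb E[M_{t+1}-M_t\mid\mathcal F_t]=(w^{\tau_t},b(w^{\tau_t})).\tag{S3}$$
Let $\mathcal W$ be the convex hull of the vectors $w^\tau$. By the martingale strong law, $M_t/t$ approaches the compact set $\mathcal C=\{(n,b(n)):n\in\mathcal W\}$ almost surely.

When $M_t/t$ is near $(n,b(n))$, Taylor's theorem shows that $t\hat\beta_t$ has bounded increments and
$$\mathbb E[(t+1)\hat\beta_{t+1}-t\hat\beta_t\mid\mathcal F_t]=\beta(n)+D\beta(n)[w^{\tau_t}]+O\big(\|M_t/t-(n,b(n))\|+1/t\big).\tag{S4}$$
This is uniform over compact sets of positive probability vectors $n$.

Let $\Gamma(\beta)$ be the convex hull of those $w^\tau$ for which $\tau$ sorts $\beta$, allowing any resolution of ties.

**Lemma S1 (Limit paths).** *Almost surely, every sequence $t_k\to\infty$ has a subsequence along which*
$$N_{\lfloor ut_k\rfloor}/t_k\to n(u),\qquad \hat\beta_{\lfloor ut_k\rfloor}\to\beta(n(u)),$$
*locally uniformly in $u>0$. The path $n$ is Lipschitz, $n(u)/u\in\mathcal W$, and $n'(u)\in\Gamma(\beta(n(u)))$ for almost every $u$.*

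*Proof.* The rescaled counts converge along a subsequence by Arzelà–Ascoli. The scores follow because $M_t/t$ approaches $\mathcal C$. At rescaled times close to a given $u$, and for large $k$, every ranking in use sorts $\beta(n(u))$. By (S3) and the strong law, the difference quotients of $n$ near $u$ lie in the closed convex set $\Gamma(\beta(n(u)))$. ∎

Call $n$ an *equilibrium* if $n\in\Gamma(\beta(n))$. If $\hat\beta_t$ converges, integrating $n'$ over $[0,1]$ shows that every limit point of $N_t/t$ is an equilibrium.

**Lemma S2 (Self-confirming rankings).** *If $\tau$ sorts $\beta(w^\tau)$ without ties, then $\hat\beta_t\to\beta(w^\tau)$ with positive probability.*

*Proof.* Under the constant policy $w^\tau$, the scores converge to $\beta(w^\tau)$. So there is a finite sequence of pairs and votes after which, with positive probability, the ranking is always $\tau$. That sequence also has positive probability under the adaptive policy. Thereafter the two experiments agree for as long as the ranking is $\tau$. ∎

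**Lemma S3 (Maximum principle).** *Let $L$ be a Laplacian with positive weights on all pairs, and let $Lz=d\ne0$. Then $d_i<0$ wherever $z$ is minimal, and $d_i>0$ wherever $z$ is maximal. For any $\beta^0$, the vector $z=\beta(n)-\beta^0$ solves a system $Lz=d$ with*
$$d=\sum_an_a\{p_a-\sigma(c_a^\top\beta^0)\}c_a.$$

*Proof.* The entry $(Lz)_i$ is a positive combination of the differences $z_i-z_j$, and $z$ is not constant. For the last claim, weight pair $a$ by $n_a$ times the secant slope of $\sigma$ between $c_a^\top\beta^0$ and $c_a^\top\beta(n)$. ∎

### S2 Three Models

Fit the triple alone with edge weights $n_1,n_2,n_3$, and let $g_e^\circ(n)=\beta_e-\beta_{e+1}$. Put $\rho_e=n_e^{-1}/\sum_jn_j^{-1}$.

Any three weights have product form, with $v_i$ equal to the value of $\rho$ on the edge opposite $i$. For edge $e$, the left side of (S2) is then $\mu_e-\mu\rho_e$. Whenever $\mu>0$, it follows that
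$$g_e^\circ(n)=\kappa_e(n)\{m_e-\rho_e(n)\},\tag{S5}$$
where $\kappa_e$ is smooth and positive, and equals $4\mu$ at a three-way tie. Differentiating at a point with $g_e^\circ=0$ gives
$$Dg_e^\circ(n)[w]=\kappa_e\Big(\sum_jn_j^{-1}\Big)m_e\big\{w_em_e(1-m_e)-w_{e'}\rho_{e'}^2-w_{e''}\rho_{e''}^2\big\}.\tag{S6}$$
At a three-way tie $\rho=m$, so
$$Dg^\circ(n)[w^\tau]=4\mu\Big(\sum_jn_j^{-1}\Big)F^\tau,\qquad F_e^\tau:=m_e\big\{w_e^\tau m_e(1-m_e)-w^\tau_{e'}m_{e'}^2-w^\tau_{e''}m_{e''}^2\big\}.\tag{S7}$$

In a ranking of the triple, the *upper edge* joins the first two models and has weight $\omega_1$. The *lower edge* joins the last two and has weight $\omega_3$.

**Lemma S4.** *Suppose Assumption 2 holds.*

1. *If $e$ is the lower edge of $\tau$, then $g_e^\circ(w^\tau)<0$. Moreover, $Dg_e^\circ(n)[w^\tau]<0$ whenever $g_e^\circ(n)=0$.*
2. *If $n$ is a mixture of the two vectors $w^\tau$ with upper edge $e$, then $g_e^\circ(n)>0$.*

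*Proof.* The first inequality is (S5) with Assumption 2(b). If $g_e^\circ(n)=0$, then $\rho_{e'}+\rho_{e''}=1-m_e$. By Cauchy–Schwarz and 2(b),
$$\omega_1\rho_{e'}^2+\omega_2\rho_{e''}^2\ge\frac{(1-m_e)^2}{\omega_1^{-1}+\omega_2^{-1}}>\omega_3m_e(1-m_e).$$
Now apply (S6).

In part 2, $n_e=\omega_1$ and $n_{e'}+n_{e''}=\omega_2+\omega_3$. Hence $\rho_e\le(\omega_2+\omega_3)/(4\omega_1+\omega_2+\omega_3)$. Averaging 2(a) over the two orders of $e',e''$ gives $4\omega_1m_e>(\omega_2+\omega_3)(1-m_e)$, so $m_e>\rho_e$. ∎

The six orders divide the plane $\{g:g_1+g_2+g_3=0\}$ into closed sectors $\Pi_\tau$.

**Lemma S5 (Expansion over one circuit).** *Suppose Assumptions 1 and 2 hold and $\Delta\ne0$. There is a function $V$ on this plane, positively homogeneous of degree one and smooth and positive away from $0$, such that*
$$\operatorname{sign}(\Delta)\,\nabla V(g)\cdot F^\tau\ge1\qquad\text{for all }\tau\text{ and all }g\in\Pi_\tau\setminus\{0\}.$$

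*Proof.* Consider motion with velocity $F^\tau$ in $\Pi_\tau$. The velocity is positive on the upper edge by Assumption 2(a), and negative on the lower edge by Lemma S4. Within a sector these two gaps have the same sign, so one grows in absolute value while the other shrinks. The angular velocity is therefore nonzero on $\Pi_\tau\setminus\{0\}$. On a boundary ray, the tied edge has the same role, upper or lower, in both adjacent sectors. Hence the motion always turns in the same direction.

Entering a sector at $g_e=0$ and leaving it at $g_{e'}=0$ multiplies $\|g\|$ by $|F_e^\tau|/|F_{e'}^\tau|$. We regroup the six factors by rays. Each ray contributes the speed of its tied edge after the crossing, divided by the speed before.

An upper tie of edge $e$ takes the order $(e+1,e,e+2)$ to $(e,e+1,e+2)$. A lower tie takes $(e+2,e,e+1)$ to $(e+2,e+1,e)$. With $h_e=m_e(m_{e+1}+m_{e-1})$, the multiplier for a full circuit is therefore
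$$\Lambda=\frac{\Phi(\omega_1,\omega_3,\omega_2)}{\Phi(\omega_1,\omega_2,\omega_3)}\cdot\frac{\Phi(\omega_3,\omega_1,\omega_2)}{\Phi(\omega_3,\omega_2,\omega_1)},\qquad \Phi(x,y,z):=\prod_e\big(xh_e-ym_{e+1}^2-zm_{e-1}^2\big).$$
Both terms of the first ratio are positive, and both terms of the second are negative.

Put $d_e=m_{e+1}^2-m_{e-1}^2$ and $Q=\prod_e(m_e+m_{e+1})$. Expanding the products gives
$$\Phi(x,z,y)-\Phi(x,y,z)=(y-z)\Big\{x^2\sum_eh_{e+1}h_{e-1}d_e+x(y+z)\sum_eh_em_e^2d_e+yz\sum_em_e^4d_e\Big\}.$$
The three sums factor as $\Delta Q$, $\Delta m_1m_2m_3$ and $\Delta Q$. Thus
$$\Phi(x,z,y)-\Phi(x,y,z)=\Delta\,(y-z)\big\{(x^2+yz)Q+x(y+z)m_1m_2m_3\big\}.$$
If $\Delta>0$, both ratios in $\Lambda$ are at least one, and one is strictly larger because $\omega_1>\omega_3$. If $\Delta<0$, the inequalities reverse. So $\log\Lambda$ has the sign of $\Delta$.

Let $\varphi$ be the polar angle, increasing along the motion, and let $k(\varphi)=d\log\|g\|/d\varphi$. This function is bounded and piecewise continuous, with integral $\log\Lambda$. If $\Delta>0$, approximate it from below by a smooth periodic function with positive integral, and subtract that function's mean. The result $\tilde k$ has mean zero and lies uniformly below both one-sided values of $k$. Set
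$$V=\|g\|\exp\Big(-\int_0^\varphi\tilde k\Big).$$
Then $\nabla V\cdot F^\tau=V\dot\varphi\,(k-\tilde k)$ is bounded below by a positive constant, and we rescale $V$. If $\Delta<0$, approximate from above instead. ∎

### S3 Proof of Theorem 1

**Step 1: removing the other models.** Let $n\in\mathcal W$. Sum the score equations over an initial union $I$ of tiers:
$$\sum_{i\in I,\,j\notin I}n_{ij}\sigma(\beta_j-\beta_i)=\sum_{i\in I,\,j\notin I}n_{ij}p_{ji}<\xi .$$
Every fitted probability of an upset across tiers is thus less than $\xi/\min w$. For small $\xi$ the fit respects the tiers, and residuals and values of $\sigma'$ across tiers are $O(\xi)$.

Let $g(n)$ be the gap vector of the triple in the full fit. The triple's score equations differ from the three-model equations by $O(\xi)$, so $g=g^\circ+O(\xi)$.

For the derivative, let $z=H^+c_e$, with $c_e$ oriented along edge $e$. By Lemma S3, all entries of $z$ lie between $z_{e+1}$ and $z_e$. Also $z_e-z_{e+1}\le\{n_e\sigma'(g_e)\}^{-1}=O(1)$. The restriction of $z$ to the triple therefore solves the three-model system up to $O(\xi)$. Pairs across tiers contribute $O(\xi)$ to $c_e^\top D\beta$ in (S1). Hence
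$$g(n)=g^\circ(n)+O(\xi),\qquad Dg(n)[w^\tau]=Dg^\circ(n)[w^\tau]+O(\xi),\tag{S8}$$
uniformly on $\mathcal W$. By compactness, Lemma S4 holds on $\mathcal W$ with $g$ in place of $g^\circ$ once $\xi$ is small.

**Step 2: escape from the tie.** Let $G_t$ be the observed gap vector of the triple, and let $Z_t=V(tG_t)$. The gradient of $V$ is bounded, and its Hessian is $O(1/\|g\|)$.

If $n\in\mathcal W$ and $g^\circ(n)$ is small, then $n$ is near a three-way tie, where (S7) applies. Combine this with (S4), (S8) and Lemma S5. For small $\xi$, there are a neighborhood $U$ of $\mathcal C$ and constants $C,L,c,\delta_0>0$ such that, for large $t$ with $M_t/t\in U$,
$$|Z_{t+1}-Z_t|\le C,\qquad \mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]\ge c\quad\text{if }L\le Z_t\le\delta_0t .$$
So for small $\theta>0$ there is $\alpha\in(0,1)$ such that, whenever $M_t/t\in U$ and $Z_t\ge L$,
$$\mathbb E[e^{-\theta Z_{t+1}}\mid\mathcal F_t]\le\alpha e^{-\theta Z_t}+e^{-\theta(\delta_0t-C)}.\tag{S9}$$

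Fix $t_0$. Let $E$ be the event that $M_t/t\in U$ for all $t\ge t_0$ and $\liminf Z_t/t=0$. We show that $\mathbb P(E)=0$.

Suppose $Z_{t_1}\ge L'>L$. Let $\zeta$ be the first $t\ge t_1$ with $Z_t<L$ or $M_t/t\notin U$, and put
$$x_t=\mathbb E[e^{-\theta Z_t}\mathbf 1\{t\le\zeta\}\mid\mathcal F_{t_1}].$$
By (S9), $x_{t+1}\le\alpha x_t+e^{-\theta(\delta_0t-C)}$. Thus $x_t$ decays geometrically, and $\sum_{t\ge t_1}x_t\le e^{-\theta L}/2$ if $L'$ and $t_1$ are large. The process therefore stops with $Z_\zeta<L$ with conditional probability at most $1/2$. On $\{\zeta=\infty\}$, Markov's inequality and Borel–Cantelli give $\liminf Z_t/t>0$. Hence $\mathbb P(E\mid\mathcal F_{t_1})\le1/2$.

It remains to reach the level $L'$. From any state with $M_t/t\in U$ and $t$ large, consider two continuations of length $J$. Both compare only models 1 and 2. Model 1 wins every vote in the first and loses every vote in the second. The final counts agree, and the values of $B_{t+J}$ differ by $Jc_{(1,2)}$.

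Since $\|H\|\le(t+J)/2$, the two values of the first coordinate of $(t+J)G_{t+J}$ differ by at least $4J$. For a fixed large $J$, one continuation therefore has $Z_{t+J}\ge L'$. Each has probability at least a constant $q_0>0$. Thus $\mathbb P(E\mid\mathcal F_t)\le1-q_0/2$ for all large $t$, and Lévy's zero–one law gives $\mathbb P(E)=0$. Since $M_t/t\in U$ eventually,
$$\liminf_t\|G_t\|>0\quad\text{almost surely.}\tag{S10}$$

**Step 3: rotation.** By (S10), no limit path meets a three-way tie. We track which member of the triple is last.

Suppose model $e+2$ were uniquely last from some time onward. Then $n(u)/u$ would approach the mixtures of the two rankings with upper edge $e$. By Lemma S4(2), eventually $g_e>0$, so only the order $\tau=(e,e+1,e+2)$ would be used and $n(u)/u\to w^\tau$. Lemma S4(1) would then give $g_{e+1}<0$, contradicting that $e+2$ is last.

Every spell in last place therefore ends in a tie on some lower edge $e$. By Lemma S4(1), $g_e$ is strictly decreasing near that time. Last place passes from $e+1$ to $e$. So on every limit path, each member of the triple is uniquely last at arbitrarily large times.

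If no $\delta$ and $\gamma$ as in the theorem existed, there would be a model $i$ and times $T_k\to\infty$ such that $i$ is never last by a margin $1/k$ during $[T_k,kT_k]$. A limit path along $T_k$ contradicts the previous paragraph.

Convergence in probability would give a subsequence along which $\hat\beta_{\lfloor ut_k\rfloor}$ has the same almost sure limit for every rational $u>0$. This yields a limit path with constant scores, again a contradiction.

Finally, margins that are nearly equal and satisfy $\mu_1>\mu_2>\mu_3$ meet the hypotheses for any top-heavy policy. If they are perturbed by at most $\xi$, then (S8) still holds with the original $g^\circ$, and the proof is unchanged. This gives an open set. ∎

### S4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The $m_e$ are distinct, so (S5) with equal weights gives $\beta^\star\ne0$.

Let $n^*$ be the probability vector with $\rho(n^*)=m$, and let $M^*=(n^*,b(n^*))$. Define $Z_t=V(tG_t)$ as before. By (S4), (S7) and Lemma S5, there is a small ball $U$ around $M^*$ in which $Z_t$ has bounded increments and has drift at most $-c$ when $Z_t\ge L$. For small $\theta$ and large $t$ with $M_t/t\in U$, this gives
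$$\mathbb E[e^{\theta Z_{t+1}}\mid\mathcal F_t]\le\alpha e^{\theta Z_t}+C',\qquad\alpha<1.$$

For each large $t_1$, condition on a history with $M_{t_1}=t_1M^*+O(1)$. Such a history has positive probability and gives $Z_{t_1}=O(1)$. Let $\zeta$ be the first subsequent exit time from $U$. Then $\mathbb E[e^{\theta Z_t}\mathbf 1\{t\le\zeta\}]$ is bounded uniformly in $t$ and $t_1$.

Near $U$, the only normalized state with $b=b(n)$ and zero gaps is $M^*$. By compactness, there is $\delta>0$ such that an exit at time $t$ requires $Z_t>\delta t$ or $\|B_t-b(N_t)\|>\delta t$. Both events have probability exponentially small in $t$. For the first, use Markov's inequality. For the second, apply Azuma's inequality to the martingale $B_t-b(N_t)$.

Thus $\mathbb P(\zeta=\infty)>0$ for large $t_1$. On this event, Borel–Cantelli gives $Z_t\le(2/\theta)\log t$ eventually. ∎

*Proof of Corollary 1.* Here $\omega_1=1-2\epsilon/3$ and $\omega_2=\omega_3=\epsilon/3$. Let $\overline m=(3-2\epsilon)/(6-3\epsilon)$ and $\underline m=1-2\overline m$. Under any $w^\tau$, the upper edge has $\rho_e=\underline m$ and the other two have $\rho_e=\overline m$.

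If $\max_em_e<\overline m$, then every $m_e>\underline m>0$, and
$$\omega_2(m_{e'}^2+m_{e''}^2)<\omega_2\overline m(1-m_e)=\omega_1\underline m(1-m_e)<\omega_1m_e(1-m_e).$$
So Assumption 2 holds, and Theorems 1 and 2 decide every case with $\Delta\ne0$.

Otherwise, outside a null set and after a cyclic relabeling, $m_2>\overline m$. By (S5), a self-confirming order is:

- $(1,2,3)$ if $m_1>\underline m$;
- $(2,3,1)$ if $m_3>\overline m$;
- $(2,1,3)$ if both inequalities are strictly reversed.

Lemma S2 completes the proof. ∎

### S5 Proof of Theorem 3

Let models $1,2,3$ be the tied ones. Choose a model $h$ above them and a model $l$ below them. For $p$ near the given matrix, $\beta(n)$ is near $\beta^0$ uniformly on $\mathcal W$. Eventually only three weight vectors $w^{(j)}$ are used, where $j$ is the last member of the triple.

For a probability vector $x$, put $n(x)=\sum_jx_jw^{(j)}$. Its varying entries are
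$$n_{j,j+1}=\pi_1+(\pi_2-\pi_1)x_{j-1},\qquad n_{jh}=\pi_2-(\pi_2-\pi_1)x_j,\qquad n_{jl}=\pi_1-(\pi_1-\pi_0)x_j .$$
Let $\bar n=n(1/3,1/3,1/3)$. Let $R^{ijk}$ be the antisymmetric matrix equal to $1$ along the directed cycle $i\to j\to k\to i$ and zero on all other pairs. For $\eta>0$, define
$$p_a=\sigma(c_a^\top\beta^0)+\frac{\eta}{\bar n_a}\Big(R^{123}+\vartheta\sum_{j=1}^3R^{jhl}\Big)_a .$$
At $n(x)$, the vector $d$ of Lemma S3 vanishes outside the triple, and
$$\frac{d_j(x)}{\eta}=\frac{\pi_2-\pi_1}{\bar n_{12}}(x_{j-1}-x_{j+1})-\kappa\Big(x_j-\frac13\Big),\qquad \kappa:=\vartheta\,\frac{\pi_2\pi_0-\pi_1^2}{\bar n_{1h}\bar n_{1l}} .$$
Choose the sign of $\vartheta$ so that $\kappa>0$.

*The only equilibrium is $\bar n$.* At an equilibrium, $x$ is supported on the lowest-scoring members of the triple. If $d\ne0$, Lemma S3 places the minimum of $\beta(n)-\beta^0$ inside the triple. It then gives $d_j<0$ on the support of $x$.

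For $x$ of full support this contradicts $\sum_jd_j=0$. So $d=0$, and the identity
$$\sum_j(x_j-\tfrac13)d_j=-\eta\kappa\sum_j(x_j-\tfrac13)^2$$
forces $n(x)=\bar n$.

For $x$ on the boundary and $\vartheta=0$, we have $d\ne0$ and $\sum_jx_jd_j=0$, which is again a contradiction. This argument applies to any Laplacian with positive weights. For small $\eta$ and $|\vartheta|\le1$, the Laplacians in Lemma S3 range over a compact set of such matrices. After dividing the system by $\eta$, compactness therefore excludes boundary equilibria for all small $|\vartheta|$. Fix such a $\vartheta$, and take $\eta$ as small as desired.

*The scores cannot converge there.* Let $\phi_j(\beta)=(\beta_1+\beta_2+\beta_3)/3-\beta_j$ and $\phi=\max_j\phi_j$. At $\bar n$ the fit is $\beta^0$. The matrix $H$ is then invariant under permutations of the triple, so it acts as a positive scalar on sum-zero vectors supported there.

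When $x_j=1$, we have $d_j=-2\eta\kappa/3$. So (S1) gives $\phi_j(D\beta(\bar n)[w^{(j)}])>0$. If $j$ is currently last, the increment of $t\phi(\hat\beta_t)$ is at least that of $t\phi_j(\hat\beta_t)$. By (S4), its conditional mean is at least some $c>0$ whenever $t$ is large and $M_t/t$ is near $(\bar n,b(\bar n))$.

This bound persists under small changes in $p$. The equilibrium condition is closed, so after such a change all equilibria remain in that neighborhood and have $\phi<c$. If the scores converged, $M_t/t$ would eventually stay in the neighborhood. The martingale strong law would give $\liminf\phi(\hat\beta_t)\ge c$, a contradiction. ∎

### S6 Proof of Corollary 2

The policy $\tilde w=\lambda/|\mathcal A|+(1-\lambda)w$ is top-heavy. Take $p$ to be Bradley–Terry with $\beta_1^\star-\beta_2^\star=2\eta$ and $\beta_2^\star-\beta_3^\star=\eta$, and set
$$\bar f=p-\nu R^{123},\qquad q=p+\frac{\lambda\nu}{1-\lambda}R^{123}.$$
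Choose $\nu>0$ small, then $\eta>0$ much smaller, and then place the other scores far apart. All entries lie in $(0,1)$. The three margins of $q$ are positive, decreasing and nearly equal, so $(\tilde w,q)$ satisfies the hypotheses of Theorem 1.

Since $\beta(n)=\beta^\star$ for every $n$, part 1 holds. Since $\sum_aR^{123}_ac_a=0$, the uniform fit to $\bar f$ is $\beta^\star$, which gives part 2.

Equation (2) has the form $\sum_aN_{t,a}\sigma(c_a^\top\beta)c_a=B_t$, with bounded increments and $\|N_t\|_1=t$. The mean increment of $N_t$ is $\tilde w^\tau$, and that of $B_t$ is
$$\sum_a\Big\{\frac{\lambda\bar f_a}{|\mathcal A|}+w_a^\tau(p_a-\lambda\bar f_a)\Big\}c_a=\sum_a\tilde w_a^\tau q_ac_a .$$
This is (S3) for $(\tilde w,q)$. The only other property of the data used in Theorem 1 concerns the two continuations in Step 2. Conditionally on all prompts in those $J$ rounds, they again have probabilities bounded below, equal values of $N$, and values of $B$ differing by $Jc_{(1,2)}$. The proof therefore applies. ∎

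### S7 Proof of Theorem 4

*Part 1.* By (S2), every $\beta(w^\tau)$ has distinct entries in the correct order. Lemma S2 gives convergence with positive probability. It remains to exclude equilibria with ties, whose weights need not have product form.

Let $n=\mathbb Ew^\tau$ be an equilibrium, where $\tau$ is a random ranking that sorts $\beta=\beta(n)$. Write $r_{ij}=p_{ij}-\sigma(\beta_i-\beta_j)$. For each class $I$ of tied models, let $i(I)$ be its best member under $p$. Let $V_I$ be the sum of $v$ over the positions the class occupies, which does not depend on $\tau$.

For $i=i(I)$ and another class $J$, we have
$$\sum_{j\in J}n_{ij}=V_J\,\mathbb Ev_{\tau(i)},\qquad r_{ij}\ge r_{i(I)i(J)}\quad(j\in J).$$
The inequality is strong transitivity. Also $r_{ij}>0$ for $j\in I\setminus\{i\}$. The score equation of model $i$ therefore gives
$$\sum_{J\ne I}V_J\,r_{i(I)i(J)}\le0,$$
with strict inequality if $|I|>1$. Multiply by $V_I$ and sum over $I$. The left side becomes zero by antisymmetry, so every class is a singleton.

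*Part 2.* Suppose that for every $r$ the ratio $w_{rk}/w_{r+1,k}$ is constant in $k\notin\{r,r+1\}$. Choose $v$ with $v_r/v_{r+1}$ equal to this ratio. Then $w_{rs}/(v_rv_s)$ is invariant under adjacent transpositions, hence constant, and $w$ has product form. So in the present case there are $r$ and $k,l\notin\{r,r+1\}$ with
$$w_{rk}/w_{r+1,k}\ne w_{rl}/w_{r+1,l}.$$

Take $\beta^0$ strictly decreasing except for $\beta_r^0=\beta_{r+1}^0$. Let $\tau$ and $\tau'$ be the two rankings that sort it, and put $\bar n=(w^\tau+w^{\tau'})/2$. Define
$$p_a=\sigma(c_a^\top\beta^0)+\eta\,(R^{r,k,l}+R^{r+1,k,l})_a/\bar n_a .$$
Models $r$ and $r+1$ have identical win probabilities. Under the identity ranking, the vector $d$ of Lemma S3 vanishes except for
$$d_r=-d_{r+1}=\eta\,(w_{rk}/\bar n_{rk}-w_{rl}/\bar n_{rl})\ne0 .$$
Choose a small $\eta$ whose sign makes $d_r>0$. Lemma S3 then puts $r$ strictly above $r+1$, and continuity preserves the other comparisons. So the identity ranking is self-confirming. By symmetry, so is the ranking with $r$ and $r+1$ exchanged.

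Both remain self-confirming if $p_{r,r+1}$ is raised slightly above $1/2$, which makes $p$ strongly transitive. Lemma S2 completes the proof. ∎
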